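# Below the Pooled Rate: The Coverage Radius of Unbalanced Wasserstein Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust federated learning protects a model against every distribution in an ambiguity set. In the outlier-resilient formulation of Wang, Yi, Konti, Zavlanos and Johansson, this set is the union of the unbalanced Wasserstein balls around all client mixtures. We ask how large the radius must be for this union to contain the true distribution. Consider $N$ clients with $n$ samples each, quadratic cost, and Kullback–Leibler weight $\beta$. For a uniform target on the unit square and moderately heterogeneous clients, we prove a sharp threshold at
$$\frac{\log\min\{n,\ \beta Nn\}}{4\pi Nn}.$$
Thus all the data enter the denominator, while the logarithm of optimal matching sees at most one client's sample size. We also find the worst-case order of the radius in every dimension $d$. It can be smaller than the radius of the pooled Wasserstein ball by a factor $N$ on the line and, for heterogeneous clients, by a factor $N^{2/d}$ when $d\ge3$. A fraction $\varepsilon$ of added outliers raises it by exactly $\beta\log\frac1{1-\varepsilon}$ in the worst case.

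## 1 Introduction

In federated learning (FL), a common model is trained on data that stay with many clients. The participating clients are often a sample from a larger population, and each holds few observations. Both levels of sampling separate the training data from the distribution on which the model will be used.

Distributionally robust optimization accounts for this gap by guarding against a set of distributions. Wang et al. [1] combine the worst-case client weights of agnostic FL [2] with the unbalanced Wasserstein (UW) distance of [3], which allows samples to be reweighted at a Kullback–Leibler (KL) cost. Their certificate applies to the distributions in the resulting ambiguity set. They do not determine when the true distribution is one of them.

The client weights were introduced for fairness and the sample weights for outlier resilience, but both can also cancel sampling noise. In this paper, we determine how much they cancel. The answer is governed by the length $\ell=\min\{N^{-1/d},\sqrt\beta\}$: fluctuations at larger scales can be removed, and those at smaller scales must be transported. We obtain the exact constant in the plane, with no restriction on the growth of $N$, and matching upper and lower bounds in every dimension.

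The closest work in FL proves coverage by applying concentration inequalities to the local empirical measures [4, 5, 6]. These are sufficient conditions, and they do not use cancellation between clients. The sharp benchmark comes from optimal matching. For $M$ uniform points in the square with equal weights, the expected quadratic cost has order $(\log M)/M$ [7]. Ambrosio, Stra and Trevisan [8] proved that the constant is $1/(4\pi)$, following the linearization proposed in [9]; see [10] for recent exact asymptotics with other costs. With completely free weights, the problem becomes random quantization, whose cost has order $1/M$ [11, 12]. Our results connect these two cases. Sharp rates for a different unbalanced distance, with a total-variation penalty, are given in [13].

Our question is also connected with positive quadrature. Hayakawa [14] approximates the mean of a bounded $K$-dimensional vector to accuracy $O(K/N)$ by a convex combination of $N$ samples. Neumayer, Schäfer and Ullrich [15] obtain exact positive rules by logarithmic oversampling from an adapted density, using a duality argument from [16]. Like them, we perturb the weights within a box and dualize. Here, however, the sampling law is fixed, a client's samples share one weight, and no logarithm can be lost. The exponent in our heterogeneity term is familiar from Makovoz's approximation theorem [17], in which the atoms may be chosen.

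Section 2 defines the coverage radius, and Section 3 relates it to certificates and outliers. Section 4 states the main results, Section 5 illustrates them, and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem Statement

### 2.1 Unbalanced Wasserstein Distance

Let $\Xi=[0,1]^d$, and let $\mathrm W$ be the optimal transport cost for $c(\xi,\zeta)=|\xi-\zeta|^2$, without a square root. As in [1, 3], define
$$\mathrm{UW}(P\|P')=\inf_{Q}\big\{\mathrm W(P,Q)+\beta\,\mathrm{KL}(Q\|P')\big\},$$
where $Q$ ranges over probability measures and $\beta\in(0,\infty]$. For $\beta=\infty$ we set $\mathrm{UW}=\mathrm W$.

### 2.2 Coverage in Federated Learning

The client distributions $P_1,\dots,P_N$ are drawn independently from a population $\Pi$. The target is the population mean $P^*=\mathbb EP_i$. Client $i$ draws $n$ independent samples $\xi_{ij}\sim P_i$, with empirical measure $\hat P_i$. Put $M=Nn$. For $\lambda$ in the probability simplex $\Lambda$, put $\hat P_\lambda=\sum_i\lambda_i\hat P_i$. The pooled measure $\hat P$ is the mixture with equal weights.

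The ambiguity set of [1] is
$$\mathcal A_r=\bigcup_{\lambda\in\Lambda}\{P:\mathrm{UW}(P\|\hat P_\lambda)\le r\}.$$
It contains $P^*$ exactly when $r$ is at least the **coverage radius**
$$R=\min_{\lambda\in\Lambda}\mathrm{UW}(P^*\|\hat P_\lambda).$$
Our aim is to determine $R$.

## 3 Certificates and Outliers

The algorithm of [1] optimizes a penalized objective. For a continuous loss $L$ on $\Xi$ and $\rho>0$, its value is
$$\mathcal J_\rho(L)=\max_{\lambda\in\Lambda}\sup_{P}\big\{\mathbb E_PL-\rho\,\mathrm{UW}(P\|\hat P_\lambda)\big\}.$$
The coverage radius gives the smallest correction that turns this value into an upper bound on the true risk for all losses.

**Proposition 1.** *For every dataset, $\sup_{L\in C(\Xi)}\{\mathbb E_{P^*}L-\mathcal J_\rho(L)\}=\rho R$.*

The next result reduces the contaminated problem to the clean one.

**Proposition 2.** *Let $\beta<\infty$. Append $k\geq1$ points of $\mathbb R^d$ to each client's data, and put $\varepsilon=k/(n+k)$. The supremum of the resulting coverage radius over the positions of these points is $R+\beta\log\frac1{1-\varepsilon}$.*

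## 4 Coverage Analysis

Fix $a\in(0,1/2]$ and let $\sigma\in[0,1/a]$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$ and $a$ unless a subscript indicates otherwise.

**Assumption 1.** *Each $P_i$ has a density $p_i$ with $a\le p_i\le1/a$ and $|p_i-p^*|\le\sigma$, where $p^*$ is the density of $P^*$.*

**Assumption 2.** *If $d\le2$, then $n\sigma^2\le N/\log^2(eN)$.*

No smoothness is required. Assumption 2 holds for identical clients and all $N,n$, and it allows heterogeneity of constant size when $n\lesssim N/\log^2(eN)$. Define
$$\ell=\min\{N^{-1/d},\sqrt\beta\},\qquad m=M\ell^d=\min\{n,\ M\beta^{d/2}\}.$$

**Theorem 1.** *Let $d=2$, let $P^*$ be uniform, and let Assumptions 1–2 hold. Along every sequence of $(N,n,\beta,\Pi)$ with $m\to\infty$,*
$$\mathbb E\Big|\frac{4\pi M}{\log m}\,R-1\Big|\to0 .$$
*In particular, for $r=\gamma\log m/(4\pi M)$, the probability that $P^*\in\mathcal A_r$ tends to $1$ if $\gamma>1$ and to $0$ if $\gamma<1$.*

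**Theorem 2.** *Let Assumption 2 hold. Taking the supremum over all populations that satisfy Assumption 1,*
$$\sup_\Pi\mathbb ER\ \asymp\ r_d:=\begin{cases}(1+m)/M^2,&d=1,\\[2pt] \log(2+m)/M,&d=2,\\[2pt] M^{-2/d}+\sigma^2\ell^2/N,&d\ge3.\end{cases}$$

The case $N=1$, $\sigma=0$, $\beta=\infty$ of Theorem 1 recovers the constant of [8], whose theorem we do not use.

A heuristic explains the formula. In the plane, the $k$th Fourier mode contributes about $1/(4\pi kM)$ to the pooled cost, for $k\le M$. The client weights can cancel about $N$ modes, and the KL term can cancel about $1/\beta$ modes. Summing over the remaining modes gives $\log m/(4\pi M)$. The proof must also keep the weights nonnegative, exclude gains from very uneven weights, and work when $N$ is arbitrarily large compared with $n$.

## 5 Examples

Table 1 compares $R$ with the radius $\mathrm W(P^*,\hat P)$ needed by the pooled Wasserstein ball. The pooled entries in the first two rows are classical [7, 8]. For the last two, take two equally likely client densities $1\pm\frac{a\sigma}2\cos\pi x_1$. Testing against $\cos\pi x_1$ gives $\mathbb E\mathrm W(P^*,\hat P)\gtrsim\sigma^2/N$.

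**Table 1.** Expected radii for $\beta\ge N^{-2/d}$. The second row gives asymptotic equivalents, and the others give worst-case orders.

| Setting | Pooled ball | $\mathcal A_r$ |
|---|---|---|
| $d=1$, identical clients | $1/(Nn)$ | $1/(N^2n)$ |
| $d=2$, uniform clients, $n\to\infty$ | $\log(Nn)/(4\pi Nn)$ | $\log n/(4\pi Nn)$ |
| $d=2$, $\sigma\asymp1$, Assumption 2 | $\gtrsim1/N$ | $\log(2+n)/(Nn)$ |
| $d\ge3$, $\sigma\asymp1$, $n\ge N^{d/2}$ | $\gtrsim1/N$ | $N^{-1-2/d}$ |

For contaminated data in the setting of Theorem 1, take $\beta=1/(\varepsilon M)$ and let $\varepsilon\to0$. Since $\varepsilon\ge1/(n+1)$, we have $\log m\sim\log(1/\varepsilon)$. By Proposition 2, the radius needed against all outlier positions is then asymptotic to $\log(1/\varepsilon)/(4\pi M)$.

These comparisons concern the radii of different families of sets, not the excess risks of trained models. The weights that witness coverage depend on $P^*$, and the learner never needs to find them.

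## 6 Conclusion

We determined the radius at which the federated UW ambiguity set covers the population distribution. Client and sample reweighting act through a single length scale, and added outliers contribute an exact additive term. We have not determined the planar constant for nonuniform targets, or the rates for $d\le2$ when Assumption 2 fails.

## Appendix

### A.1 Proof of Proposition 1

The function $\Phi(P)=\min_\lambda\mathrm{UW}(P\|\hat P_\lambda)$ is the minimum, over a compact set of pairs $(\lambda,Q)$, of a jointly convex and weakly lower semicontinuous function. It is therefore convex and lower semicontinuous. The convex conjugate of $\rho\Phi$ is $\mathcal J_\rho$, so the claim is the Fenchel–Moreau theorem at $P^*$. ∎

### A.2 Proof of Proposition 2

The contaminated mixture dominates $(1-\varepsilon)\hat P_\lambda$, which gives the upper bound.

For the lower bound, place all outliers at a point $z$ and let $|z|\to\infty$. Write an optimal intermediate measure as $(1-w)Q'+w\delta_z$, with $Q'$ supported on the clean samples. Its transport cost is at least $w\operatorname{dist}(z,\Xi)^2$, so $w\to0$. Its KL divergence is
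$$(1-w)\mathrm{KL}(Q'\|\hat P_\lambda)+w\log\frac w\varepsilon+(1-w)\log\frac{1-w}{1-\varepsilon}.$$
Pass to a subsequence on which $(\lambda,Q')$ converges, and use lower semicontinuity. ∎

### A.3 Preliminaries

Write $\nu(f)=\int f\,d\nu$ and identify measures with their densities. Set $H_i=p_i-p^*$, and let $\bar P=N^{-1}\sum_iP_i$, with density $\bar p$.

Let $e_1,e_2,\dots$ be the nonconstant orthonormal cosine eigenfunctions of the Neumann Laplacian on $\Xi$, with eigenvalues $\pi^2=\mu_1\le\mu_2\le\cdots$. Then $\mu_k\asymp k^{2/d}$ and $|\nabla^je_k|\lesssim\mu_k^{j/2}$ for $j\le2$. If $d=2$, then $\mu_k=4\pi k+O(\sqrt k)$.

The Neumann heat semigroup $T_t$ satisfies $\mathrm W(Q,T_tQ)\lesssim t$, and its kernel is $O(t^{-d/2})$ for $t\le2$. With $\tau=M^{-2/d}$, define
$$\|\nu\|_*^2=\sum_ke^{-2\tau\mu_k}\nu(e_k)^2/\mu_k .$$

**Transport.** Let $q,q'$ be smooth positive probability densities, let $J=\nabla(-\Delta)^{-1}(q-q')$, and let $\eta\in(0,1]$. Apply the Benamou–Brenier formula to the path $(1-t^{1+\eta})q+t^{1+\eta}q'$, a time change of the kind used in [18]. This gives
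$$\mathrm W(q,q')\le\int w|J|^2,\qquad w=(1+\eta)^2\min\Big\{\frac1{\eta q'},\frac1{\min(q,q')}\Big\}.\tag{1}$$
Taking $q=T_\tau Q$, $q'=T_\tau P^*\ge a$ and $\eta=1$, we obtain
$$\mathrm W(P^*,Q)\lesssim M^{-2/d}+\|Q-P^*\|_*^2.\tag{2}$$

**Moments.** Call $\nu_0=M^{-1}\sum_{ij}b_{ij}(\delta_{\xi_{ij}}-P_i)$ a *noise measure* if the $b_{ij}\in[-1,1]$ are fixed. Conditionally on the $P_i$, Rosenthal's inequality gives, for $p\in\{2,4,8\}$,
$$\mathbb E|\nu_0(\varphi)|^p\lesssim(A/M)^{p/2}\quad\text{if }\|\varphi\|_2^2\lesssim A\text{ and }\|\varphi\|_\infty^2\lesssim MA.\tag{3}$$
For $p=2$ the second condition is unnecessary.

**Lower bounds.** Balls of radius $cM^{-1/d}$ around the samples carry at most half the mass of $P^*$. Hence
$$R\gtrsim M^{-2/d}.\tag{4}$$
If $|f|\le1$ and $\operatorname{Lip}f\lesssim1/\ell$, then Cauchy–Schwarz, Pinsker's inequality and $\beta\ge\ell^2$ give
$$\mathrm{UW}(P^*\|\hat P_\lambda)\gtrsim\ell^2\,|(\hat P_\lambda-P^*)(f)|^2.\tag{5}$$

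### A.4 Reweighting in Dimensions One and Two

In this subsection $d\le2$ and $m\ge1$. Put
$$v=\ell^2/m,\qquad T=T_{2\ell^2},\qquad\mathcal G=\Big\{g:\int g=0,\ \|g\|_\infty\le1,\ \|g\|_2\le m^{-1/2}\Big\}.$$
Note that $m/M^2\le v\lesssim r_d$. Distances below are measured in $\|\cdot\|_*$.

**Lemma 1.** *Let $\nu=\nu_0+\nu_1$, where $\nu_0$ is a noise measure and $\nu_1=N^{-1}\sum_ib_iH_i$ with fixed $|b_i|\le1$. For every $\vartheta>0$,*
$$\mathbb E\|\nu_0-T\nu_0\|_*^2\lesssim r_d,\qquad\mathbb E\|\nu_1-T\nu_1\|_*^2\lesssim v,\qquad\mathbb E\operatorname{dist}(T\nu,\vartheta\mathcal G)^2\le C_\vartheta v.$$

*Proof.* The first expectation is at most
$$\frac CM\sum_k\frac{e^{-2\tau\mu_k}\min\{1,\ell^2\mu_k\}^2}{\mu_k}\lesssim r_d.$$
The second is at most $C\ell^2\sigma^2/N\le C\ell^2/n\le Cv$. Since $\mathcal G$ is convex and $\vartheta$ is arbitrary, it suffices to prove the third bound for $\nu_0$ and $\nu_1$ separately.

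*Noise.* Let $t_j=2^j\ell^2$, and let $j_*$ be the first index with $t_j\ge1$. Put $u_j=T_{t_j}\nu_0$. Let $D_j=T_{t_j}-T_{3t_j}$ for $j<j_*$, and $D_{j_*}u=T_{t_{j_*}}u-\int u$. Telescoping gives $T\nu_0=\sum_{j\le j_*}D_ju_j$. Each $D_j$ produces functions of mean zero, has norm at most $2$ on $L^2$ and on $L^\infty$, and satisfies $\|D_ju\|_*^2\lesssim t_j\|u\|_2^2$.

Set $\vartheta_j=\vartheta/(4(j+1)^2)$ and
$$\tilde u_j=u_j\,\mathbf 1\{|u_j|\le\vartheta_j\}\,\mathbf 1\{\|u_j\|_2\le\vartheta_j/\sqrt m\}.$$
Then $\sum_jD_j\tilde u_j\in\vartheta\mathcal G$. By (3), $\mathbb E|u_j(x)|^8\lesssim m^{-4}2^{-2dj}$. Hence
$$t_j\,\mathbb E\|u_j-\tilde u_j\|_2^2\le2t_j(\sqrt m/\vartheta_j)^6\,\mathbb E\|u_j\|_8^8\lesssim v\,2^{-j}\vartheta_j^{-6}.$$
The square roots sum to at most $C_\vartheta\sqrt v$.

*Heterogeneity.* The operator $T$ preserves $\mathcal G$ and contracts $\|\cdot\|_*$, so it suffices to approximate $\nu_1$. Put
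$$\tilde\nu_1=\nu_1\mathbf 1\{|\nu_1|\le\vartheta/2\}\mathbf 1\{\|\nu_1\|_2\le\vartheta/\sqrt m\}.$$
Then $\tilde\nu_1-\int\tilde\nu_1\in\vartheta\mathcal G$, and its distance from $\nu_1$ is at most $\|\nu_1-\tilde\nu_1\|_2$.

Hoeffding's inequality gives $\mathbb E|\nu_1(x)|^8\lesssim(\sigma^2/N)^4$. Its Hilbert-space version [19] gives $\Pr(\|\nu_1\|_2>y)\le2e^{-Ny^2/(2\sigma^2)}$. Therefore
$$\mathbb E\|\nu_1-\tilde\nu_1\|_2^2\lesssim\vartheta^{-6}\Big(\frac{\sigma^2}N\Big)^4+\frac{\sigma^2}N\exp\Big(-\frac{\vartheta^2N}{4m\sigma^2}\Big).$$
Since $\sigma^2/N\lesssim\min\{1/n,1/N\}$, the first term is at most $C_\vartheta M^{-2}$. By Assumption 2, the second is at most
$$\frac1n\exp\Big(-\frac{\vartheta^2}4\,\frac nm\log^2(eN)\Big)\le \frac{C_\vartheta}n\cdot\frac mn\cdot\frac1{N^2}\le C_\vartheta v.\qquad∎$$

**Lemma 2.** *Let $\eta\in(0,1/4]$ and $V=(I-T)(\hat P-\bar P)$. There are random $\lambda\in\Lambda$, $\bar s\in[-\eta,\eta]$ and a probability measure $Q\ge(1-2\eta)\hat P$ such that*
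$$(1+\bar s)(Q-P^*)=V+V',\qquad\mathbb E\big[\|V'\|_*^2+\beta\,\mathrm{KL}(Q\|\hat P_\lambda)\big]\le C\eta^2r_d+C_\eta v .$$

*Proof.* We reweight *units* $u$, chosen as follows.

- **Case A: $\ell=N^{-1/d}$.** The units are the clients, $X_i=\hat P_i-P^*$, and $\kappa=0$. Here $m=n$.
- **Case B: $\ell=\sqrt\beta$.** The units are the samples, $X_{ij}=\delta_{\xi_{ij}}-P^*$, and $\kappa=\beta$. We condition on the $P_i$ until the final estimate.

In both cases the $X_u$ are independent. Write $\operatorname{avg}$ for the average over units. For $s_u\in[-\eta,\eta]$, let $\bar s=\operatorname{avg}s_u$ and
$$Q=\operatorname{avg}\big[(1+s_u)(X_u+P^*)\big]/(1+\bar s).$$
Then $Q\ge(1-2\eta)\hat P$. In Case A, $Q$ is itself a mixture $\hat P_\lambda$, so there is no KL cost. In Case B, the $\chi^2$ bound gives $\mathrm{KL}(Q\|\hat P)\le4\operatorname{avg}s_u^2$.

With $Z=T(\hat P-P^*)$, we have $V'=(I-T)(\bar P-P^*)+Z+\operatorname{avg}s_uX_u$. By Lemma 1, it remains to bound the expectation of
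$$D=\min_s\big\{\|Z+\operatorname{avg}s_uX_u\|_*^2+\kappa\operatorname{avg}s_u^2\big\}.$$

For finite sums $f=\sum f_ke_k$, put $[f]^2=\sum e^{2\tau\mu_k}\mu_kf_k^2$, so that $\|\nu\|_*^2=\sup_f\{2\nu(f)-[f]^2\}$. The minimax theorem gives
$$D=\sup_f\big\{2Z(f)+\operatorname{avg}\psi(X_u(f))-[f]^2\big\},\qquad\psi(y)=\min_{|s|\le\eta}(2sy+\kappa s^2).$$
The function $\psi$ is $2\eta$-Lipschitz. Let $\Psi(f)=\operatorname{avg}\mathbb E\psi(X_u(f))$. We claim that, for a constant $c_0\in(0,a]$,
$$\Psi(f)\le-2c_0\eta\int fg+v\qquad\text{for all }f\text{ and all }g\in\mathcal G.\tag{6}$$

In Case B, insert $s=-c_0\eta\,g(\xi_{ij})/\bar p(\xi_{ij})$ into the definition of $\psi$. The linear term averages to $-2c_0\eta\int fg$, and the quadratic term to at most $\beta\|g\|_2^2\le v$.

In Case A, $\psi(y)=-2\eta|y|$. Condition on $P_i$, and put $y_j=f(\xi_{ij})-P_i(f)$ and $z_j=(g/p_i)(\xi_{ij})$. Then $|z_j|\le1/a$, $\mathbb Ez_j^2\le1/(an)$ and $\mathbb Ey_jz_j=\int fg$. Centering, followed by the Marcinkiewicz–Zygmund, Cauchy–Schwarz and Jensen inequalities, gives
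$$n\,\mathbb E|X_i(f)|\gtrsim\mathbb E\Big(\sum_jy_j^2\Big)^{1/2}\ge\sum_j\mathbb E\frac{|y_jz_j|}{(a^{-2}+\sum_{k\ne j}z_k^2)^{1/2}}\gtrsim n\Big|\int fg\Big|.$$
This proves (6).

We now use $\Psi$ as an offset, in the spirit of [20]. Put $U(f)=(\Psi(f)-[f]^2)/2$. Then
$$D\le\sup_f\{2Z(f)+U(f)\}+\sup_f\{\operatorname{avg}\psi(X_u(f))-\Psi(f)+U(f)\}.$$
Let $\omega_u$ be independent signs and $S=\operatorname{avg}\omega_uX_u$. Symmetrization bounds the expectation of the second supremum by
$$\mathbb E\sup_f\{2\operatorname{avg}\omega_u\psi(X_u(f))+U(f)\}\le\mathbb E\sup_f\{4\eta S(f)+U(f)\}.$$
The last step is the contraction inequality, which permits any additive term that does not depend on the signs [21].

By (6), every $\nu$ satisfies $\sup_f\{\nu(f)+U(f)\}\le\frac12\operatorname{dist}(\nu,c_0\eta\mathcal G)^2+\frac v2$. Taking full expectations,
$$\mathbb ED\le2\,\mathbb E\operatorname{dist}\big(Z,\tfrac{c_0\eta}2\mathcal G\big)^2+8\eta^2\,\mathbb E\operatorname{dist}\big(S,\tfrac{c_0}4\mathcal G\big)^2+v.$$
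Both $\hat P-P^*$ and, given the signs, $S$ have the form required by Lemma 1. The first term is therefore at most $C_\eta v$, and the second is at most $C\eta^2r_d$. ∎

### A.5 Proof of Theorem 1

In this proof put $L=\log m$ and $\nu_0=\hat P-\bar P$. Recall that $\ell^2=m/M\le1/N$ and $m\le n$.

**Upper bound.** Fix $\eta$ and take $Q$ from Lemma 2. Put $t=\sqrt L/M$ and $q=T_tQ$, so that $\mathrm W(Q,q)=o(L/M)$. Let $J$ and $J'$ be the images of $V$ and $V'$ under $\nabla(-\Delta)^{-1}T_t$. Then $\|J'\|_2\le\|V'\|_*$, and
$$J(x)=\nu_0\Big(\sum_k\frac{c_k}{\mu_k}\nabla e_k(x)\,e_k\Big),\qquad c_k=e^{-t\mu_k}(1-e^{-2\ell^2\mu_k}).$$
Splitting the sums at $k=M/m$ and $k=M$ gives
$$\sum_k\frac{c_k^2}{\mu_k}\le \frac L{4\pi}+C,\qquad\sum_k\frac{c_k}{\sqrt{\mu_k}}\lesssim\sqrt M.$$
Also $\mathbb E\nu_0(e_k)^2\le P^*(e_k^2)/M=1/M$. Together with (3), these bounds yield
$$\mathbb E\|J\|_2^2\le\frac{L/(4\pi)+C}M,\qquad\mathbb E|J(x)|^4\lesssim(L/M)^2.$$

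Apply (1) with $q'=1$ and the field $(J+J')/(1+\bar s)$. The weight satisfies $w\le C/\eta$ everywhere, and $w\le1+C\eta$ wherever $T_t\hat P\ge1-\eta$. By Chebyshev's inequality, uniformly in $x$,
$$\Pr\big(T_t\hat P(x)<1-\eta\big)\lesssim\eta^{-2}\big(L^{-1/2}+\sigma^2/N\big)\to0.$$
Cauchy–Schwarz on this event and Lemma 2 give, respectively,
$$\mathbb E\int w|J|^2\le(1+C\eta+o(1))\frac L{4\pi M},\qquad\mathbb E\int w|J'|^2\le\frac{C\eta L+C_\eta}M.$$
The expected KL cost is at most $(C\eta^2L+C_\eta)/M$. Use the triangle inequality, and let $m\to\infty$ and then $\eta\to0$. We obtain
$$\limsup\,4\pi M\,\mathbb ER/L\le1.\tag{7}$$

**Lower bound.** Let $B=\{k:M/m<k\le M/L\}$, and define
$$f=\sum_{k\in B}\frac{\nu_0(e_k)}{\mu_k}e_k,\qquad\Gamma=\sum_{k\in B}\frac1{\mu_k}\sim\frac L{4\pi}.$$
Note that $\sum_B\mu_k^{-2}\lesssim\ell^2$.

*Step 1: the clients assign nearly the same value to $f$.* We show that
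$$\mathbb E\big|(\hat P_i-P_i)(f)-\Gamma/M\big|^2+\mathbb E|H_i(f)|^2\lesssim M^{-2}.\tag{8}$$
Condition on the $P_i$. By (3), the second term is at most $C\ell^4\sigma^2/M\lesssim M^{-2}$.

For a sample $s$ of client $i$, let $Y_s=\delta_{\xi_s}-P_i$. Put $G_{ss'}=\sum_BY_s(e_k)Y_{s'}(e_k)/\mu_k$. Then
$$(\hat P_i-P_i)(f)=\frac1{nM}\sum_{s\text{ of client }i}\ \sum_{s'}G_{ss'}.$$
The off-diagonal terms are centered, are orthogonal for distinct unordered pairs, and have second moments $O(\ell^2)$. They contribute $O(\ell^2/(nM))=O(M^{-2})$ to the second moment. The diagonal terms are independent and bounded by $CL$, so their contribution has variance $O(L^2/(nM^2))=O(M^{-2})$.

The mean is $M^{-1}\sum_B\operatorname{Var}_{P_i}(e_k)/\mu_k$. To see that it equals $(\Gamma+O(1))/M$, note first that $\sum_BP_i(e_k)^2/\mu_k\le\|p_i\|_2^2$. Next expand $\sum_B(e_k^2-1)/\mu_k$ by the double-angle formula. The coefficients of $\cos2\pi jx_1$ and $\cos2\pi jx_2$ are $O(1/j)$, and that of $\cos2\pi jx_1\cos2\pi j'x_2$ is $O(1/(j^2+j'^2))$. This function is thus bounded in $L^2$, and its integral against $p_i$ is $O(1)$. This proves (8).

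*Step 2: the size of $f$.* Since $\|\nabla f\|_2^2=\nu_0(f)$, averaging (8) over $i$ gives $M\|\nabla f\|_2^2=\Gamma+O_P(1)$. Apply (3) with $A=L$, $M/L$ and $m/M$, respectively, to get
$$\mathbb E\|\nabla f\|_4^4\lesssim\frac{L^2}{M^2},\qquad\mathbb E\|\nabla^2f\|_4^4\lesssim\frac1{L^2},\qquad\mathbb E\sum_{ij}f(\xi_{ij})^4\lesssim\frac{m^2}{M^3}.\tag{9}$$
The three kernels are bounded by $C\sqrt M$, $CM/L$ and $CL$, as (3) requires. For the last estimate, first remove the contribution of $\xi_{ij}$ itself, which is $O(L/M)$, and then condition on $\xi_{ij}$.

*Step 3: optimal weights are spread out.* Let $(\lambda,Q)$ attain $R$, with $Q=\sum\alpha_{ij}\delta_{\xi_{ij}}$. The samples are almost surely distinct, so the chain rule for KL shows that $\lambda_i=\sum_j\alpha_{ij}$. Sending Lebesgue mass $y$ to one point costs at least $y^2/(2\pi)$, the cost for a disc. Hence, in Euclidean norms and with $\alpha'_{ij}=\lambda_i/n$,
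$$|\lambda|^2/n=|\alpha'|^2\le|\alpha|^2\le2\pi R.$$
Put $z=MR$. Cauchy–Schwarz over the clients and (8) give
$$M(\hat P_\lambda-P^*)(f)\ge\Gamma-O_P(1)\,z^{1/2}.\tag{10}$$
Since $\sum(\sqrt{\alpha_{ij}}-\sqrt{\alpha'_{ij}})^2\le\mathrm{KL}(Q\|\hat P_\lambda)\le R/\ell^2$, two applications of Cauchy–Schwarz and (9) give
$$M|(Q-\hat P_\lambda)(f)|\le2M\frac{\sqrt R}\ell\,|\alpha|^{1/2}\Big(\sum_{ij}f(\xi_{ij})^4\Big)^{1/4}\le O_P(1)\,z^{3/4}.\tag{11}$$

*Step 4: transport.* For smooth $g$, put $g^\sharp(x)=\sup_{y\ne x}|g(y)-g(x)|/|y-x|$. Morrey's inequality on a subsquare containing $x$ and $y$ gives $g^\sharp\lesssim(\mathcal M|\nabla g|^3)^{1/3}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Thus $\|g^\sharp\|_4\lesssim\|\nabla g\|_4$.

The Taylor remainder of $f$ is bounded by both $2f^\sharp(x)|y-x|$ and $(\nabla f)^\sharp(x)|y-x|^2$. Taking the geometric mean,
$$|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le\big(2f^\sharp(x)(\nabla f)^\sharp(x)\big)^{1/2}|y-x|^{3/2}.$$
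Integrate against an optimal coupling of $P^*$ and $Q$. Hölder's inequality gives
$$(Q-P^*)(f)\le\|\nabla f\|_2R^{1/2}+C\big(\|\nabla f\|_4\|\nabla^2f\|_4\big)^{1/2}R^{3/4}.$$
Combining this with Step 2, (10) and (11),
$$\Gamma\le\big(\sqrt\Gamma+O_P(1)\big)z^{1/2}+O_P(1)\,z^{3/4}.$$
Since $\Gamma\to\infty$, it follows that $\Pr(z\le\gamma\Gamma)\to0$ for every $\gamma<1$. Therefore $\mathbb E(1-z/\Gamma)_+\to0$. Together with (7), this gives $\mathbb E|z/\Gamma-1|\to0$. ∎

### A.6 Proof of Theorem 2

**Upper bound for $d\le2$.** Since $R$ is nondecreasing in $\beta$, we may assume $m\ge1$. Apply (2) to the measure $Q$ of Lemma 2 with $\eta=1/4$, and bound $V$ by Lemma 1.

**Upper bound for $d\ge3$ and $\ell=\sqrt\beta$.** In these dimensions,
$$M^{-1}\sum_ke^{-2\tau\mu_k}/\mu_k\lesssim M^{-2/d}.\tag{12}$$
Let $u=p^*/\bar p\in[a^2,a^{-2}]$ and $Q=u\hat P/\hat P(u)$. Then
$$\hat P(u)(Q-P^*)=M^{-1}\sum_{ij}u(\xi_{ij})(\delta_{\xi_{ij}}-P^*).$$
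Given the $P_i$, the right side has mean zero, and each of its cosine coefficients has variance $O(1/M)$. By (2) and (12), $\mathbb E\mathrm W(P^*,Q)\lesssim M^{-2/d}$. Moreover,
$$\mathbb E\,\mathrm{KL}(Q\|\hat P)\lesssim\mathbb E\hat P\big((u-1)^2\big)\lesssim\mathbb E\|\bar p-p^*\|_2^2\le\sigma^2/N,$$
so the KL cost is $O(\sigma^2\ell^2/N)$.

**Upper bound for $d\ge3$ and $\ell=N^{-1/d}$.** We find $\lambda\in\Lambda$, depending only on the $P_i$, with $\max_i\lambda_i\lesssim1/N$ and
$$\mathbb E\sum_{k\le M}\frac1{\mu_k}\Big(\sum_i\lambda_iH_i(e_k)\Big)^2\lesssim\sigma^2N^{-1-2/d}.\tag{13}$$
This suffices by (2). Indeed, the modes $k>M$ contribute at most $\sigma^2/\mu_M$, and (12) bounds the contribution of $\sum_i\lambda_i(\hat P_i-P_i)$.

By scaling, it is enough to prove (13) with $\sigma=1$ for i.i.d. centered vectors $H,H_1,\dots,H_N$ in the unit ball of $\mathbb R^M$. Let $F=\{f\in\mathbb R^M:\sum\mu_kf_k^2\le1\}$. For $f\in F$, let $y_1\ge\dots\ge y_N$ be the ordered values $\langle f,H_i\rangle\in[-1,1]$. Put
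$$\gamma_K=2\sqrt{\frac{\log(eN/K)}{K\mu_K}}.$$
We claim that there is $C_0\geq 1$ such that, for each integer $u\ge0$, with probability at least $1-e^{-u}$,
$$\Pr\nolimits_H\big(\langle f,H\rangle>y_K+\gamma_K\big)\le C_0\frac{K+u}N\qquad\text{for all }f\in F,\ K\le N.\tag{14}$$

We use the PAC-Bayes margin method [22]. For $(g,t)\in\mathbb R^M\times\mathbb R$, let $h(g,t)$ and $\hat h(g,t)$ be the probability and the empirical frequency of $\{\langle g,H\rangle>t\}$. Then $\mathbb Ee^{N(h/2-\hat h)}\le1$. Let $\pi_K$ be the centered product Gaussian with variance $1/(K\mu_k)$ for $g_k$ and $1/K$ for $t$. Markov's inequality, the Gibbs variational formula and a union bound show that, with probability at least $1-e^{-u}$,
$$N\,\pi(h/2-\hat h)\le\mathrm{KL}(\pi\|\pi_K)+K+u\qquad\text{for all }K\text{ and all laws }\pi.$$

Fix $f$ and $K$, and let $t_0=y_K+\gamma_K$. If $t_0>1$, then (14) is trivial. Otherwise, let $\pi$ be the product Gaussian with mean $(f,t_0)$, variance $1/(K\max\{\mu_k,\mu_K\})$ for $g_k$, and variance $1/(K\mu_K)$ for $t$. Then
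$$\mathrm{KL}(\pi\|\pi_K)\le K+\tfrac12\log\mu_K+\tfrac12\sum_{k\le K}\log(\mu_K/\mu_k)\lesssim K.$$
Under $\pi$, the variable $\langle g,H\rangle-t$ is Gaussian with mean $\langle f,H\rangle-t_0$ and variance at most $2/(K\mu_K)$. Hence $\pi(h)\ge\frac12\Pr_H(\langle f,H\rangle>t_0)$ and $\pi(\hat h)\le K/N+K/(eN)$. This proves (14).

If $N<C_0$, equal weights satisfy (13). Otherwise let $N_0=\lfloor N/C_0\rfloor$, and let $q$ be the nonincreasing quantile function of $\langle f,H\rangle$. By (14), $q((K+u)/N_0)\le y_K+\gamma_K$ whenever $K+u<N_0$. Since $\mathbb EH=0$, $q\le1$ and $y_K\ge-1$,
$$0=N_0\int_0^1q\le\sum_{k=0}^{N_0-1}q(k/N_0)\le2(u+1)+\sum_{K\le N_0}(y_K+\gamma_K).$$
The average of $y_1,\dots,y_{N_0}$ is the maximum of $\langle f,\sum\lambda_iH_i\rangle$ over $\Lambda_0=\{\lambda\in\Lambda:\lambda_i\le1/N_0\}$. Since $F=-F$, the minimax theorem gives
$$\min_{\lambda\in\Lambda_0}\max_{f\in F}\Big\langle f,\sum_i\lambda_iH_i\Big\rangle\le\frac{2(u+1)+\sum_{K\le N}\gamma_K}{N_0}\lesssim\frac{u+1}N+N^{-1/2-1/d}.$$
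The last step uses $d\ge3$. Integrating this tail bound proves (13).

**Lower bound for $d=2$.** Take identical uniform clients. Use Theorem 1 when $m$ exceeds a large constant, and (4) otherwise.

**Lower bound for $d=1$.** Take identical uniform clients. By (4), we may assume that $m$ exceeds a large constant. Write the spacings of the pooled sample as $E_k/S$, where $E_0,\dots,E_M$ are independent standard exponentials and $S=\sum E_k$. The client labels of the ordered points are independent of these variables.

Let $j=\lfloor m/12\rfloor$. Form $K=\lfloor M/(3j)\rfloor\ge4N$ disjoint blocks, each made of three consecutive runs of $j$ spacings. Call a block *good* if the sums of the $E_k$ over its first and third runs are both at least $j/2$. By the Chebyshev and Markov inequalities, with probability at least $3/4$ we have $S\le2M$ and at least $K/2$ good blocks. Let $K'$ be the number of good blocks.

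For a good block $b$, let $\varphi_b$ rise linearly from $0$ to $1$ over the first run, equal $1$ on the second, fall linearly to $0$ over the third, and vanish elsewhere. Then $\operatorname{Lip}\varphi_b\le2S/j$.

Condition on the labels and on all $E_k$ outside the middle runs, and suppose $K'\ge K/2$. This fixes the values of every $\varphi_b$ at the samples. Thus all vectors $(S\hat P_\lambda(\varphi_b))_b$ lie in a fixed subspace $\mathcal V\subset\mathbb R^{K'}$ of dimension at most $N\le K'/2$. In contrast, the coordinates of $I=(S\int\varphi_b)_b$ are independent shifted $\mathrm{Gamma}(j)$ variables, with densities at most $C/\sqrt j$.

Choose a best $\ell_1$ approximation to $I$ from $\mathcal V$ at a vertex of the corresponding linear program. It agrees with $I$ on a set of $\dim\mathcal V$ coordinates that determine it. There are at most $2^{K'}$ such sets. For each one, condition on its coordinates, and apply the volume formula for the $\ell_1$ ball to the remaining $k\ge K'/2$ coordinates. For small $c$, this gives
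$$\Pr\big(\operatorname{dist}_{\ell_1}(I,\mathcal V)\le cK'\sqrt j\big)\le2^{K'}\Big(\frac C{\sqrt j}\Big)^k\frac{(2cK'\sqrt j)^k}{k!}\le\frac14.$$
Hence, with probability at least $1/2$, we have $S\le 2M$ and $\sum_b|(\hat P_\lambda-P^*)(\varphi_b)|\gtrsim m^{-1/2}$ for every $\lambda$. Apply (5) to $f=\sum_b\pm\varphi_b$, with signs chosen for the optimal $\lambda$. We obtain $R\gtrsim\ell^2/m=m/M^2$.

**Lower bound for $d\ge3$.** By (4), we may assume $\sigma^2\ell^2/N\ge AM^{-2/d}$ for a large constant $A$. Then $\sigma^2/N\ge An^{-2/3}$, and in particular $N\le n$.

Divide $\Xi$ into $K\ge1600N$ congruent cubes of side $\asymp\ell$. Fix a nonzero Lipschitz function on $\Xi$ that has mean zero, is bounded by $1$ in absolute value, and vanishes on the boundary. Let $\varphi_b$ be its rescaled copy on cube $b$. With independent signs $\omega_{ib}$, take
$$p_i=1+\frac{a\sigma}2\sum_b\omega_{ib}\varphi_b .$$
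This population satisfies Assumption 1, with $p^*=1$.

Khintchine's inequality gives $\mathbb E|\sum_i\lambda_i\omega_{ib}|\ge|\lambda|/\sqrt2$. Symmetrization and contraction give
$$\mathbb E\sup_{|\lambda|\le1}\frac1K\sum_b\Big(\mathbb E\Big|\sum_i\lambda_i\omega_{ib}\Big|-\Big|\sum_i\lambda_i\omega_{ib}\Big|\Big)\le2\sqrt{N/K}\le\frac1{20}.$$
By Markov's inequality, with probability at least $3/4$,
$$\frac1K\sum_b\Big|\sum_i\lambda_i\omega_{ib}\Big|\ge\frac{|\lambda|}2\ge\frac1{2\sqrt N}\qquad\text{for all }\lambda\in\Lambda.$$
On this event, the minimax theorem provides $c_b\in[-1,1]$, depending only on the signs, with $K^{-1}\sum_bc_b\omega_{ib}\ge1/(2\sqrt N)$ for every $i$. The function $f=\sum_bc_b\varphi_b$ then satisfies $P^*(f)=0$ and $P_i(f)\ge c\sigma/\sqrt N$ for every $i$.

By Hoeffding's inequality, $\hat P_i(f)\ge c\sigma/(2\sqrt N)$ for all $i$, except with probability
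$$Ne^{-c'n\sigma^2/N}\le ne^{-c'An^{1/3}}\le1/4.$$
So with probability at least $1/2$, (5) gives $R\gtrsim\sigma^2\ell^2/N$. ∎
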